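# Lower bounds for the adaptive exchange sampler in the edge–triangle model with arbitrarily placed auxiliary parameter points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive exchange sampler of Jin, Yuan and Liang resamples from a pool of networks, which an auxiliary Markov chain collects at user-chosen parameter points. We ask how much a good choice of these points can achieve. Suppose that the auxiliary chain makes local moves, has fixed weights, and starts in or near its equilibrium. For the edge–triangle model on $n$ nodes with a Gaussian prior, we construct observed networks for which, with high probability, $e^{cn^2}$ iterations yield a target distribution almost singular to the posterior. This holds for any number of points, placed anywhere in the parameter space. The order $n^2$ is optimal, although the constant $c$ is very small. With $m$ points and weights adapted with gain constant $t_0$, the bound becomes $\exp\{cn^2/(4(t_0+m))\}$, provided $t_0+m\le cn^2/(4\log n)$. In contrast, for models built from degree statistics and even $n$, Bernoulli auxiliary points with mixture resampling weights make $\exp\{O(n\log^2n)\}$ iterations sufficient.

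AMS 2000 subject classifications: Primary 65C05; secondary 05C80, 60J22.

Keywords and phrases: Adaptive exchange algorithm, Exponential random graph model, Simulated tempering, Stochastic approximation Monte Carlo, Turán graph.

## 1. INTRODUCTION

An exponential random graph model (ERGM) describes a social network through a few counts, such as the numbers of edges, stars and triangles. Let $\mathcal X$ be the set of undirected networks on $n$ nodes, written as adjacency matrices with zero diagonal. For a vector of statistics $S$, the likelihood is

$$f(y|\theta)=\frac{\psi(y|\theta)}{\kappa(\theta)},\qquad \psi(y|\theta)=e^{\theta\cdot S(y)},\qquad \kappa(\theta)=\sum_{z\in\mathcal X}\psi(z|\theta).\tag{1}$$

The posterior $\pi(\theta|y)\propto\pi(\theta)f(y|\theta)$ is difficult to sample because $\kappa(\theta)$ is intractable.

The exchange algorithm [20] eliminates $\kappa(\theta)$ at the price of one perfect sample per step. Approximate versions [5, 16] use a short Markov chain instead and are biased. Jin, Yuan and Liang [15] applied to ERGMs the adaptive exchange (AEX) algorithm, developed further in [17]; see [12] for a recent survey. AEX runs an auxiliary chain over parameter points $\theta^{(1)},\dots,\theta^{(m)}$ and resamples from its output. Theorem 3.1 of [15] asserts that the target chain is accurate once the pool is large enough, without saying how large. Section 5.3 of [15] suggests, from experiments, that the required size grows moderately with $n$.

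Existing lower bounds leave open whether well-chosen points could make this true. Bhamidi, Bresler and Sly [3] proved that local chains mix slowly for attractive ERGMs at a fixed low-temperature parameter. In the attractive two-parameter models, however, the first-order transition curve ends at a critical point [22], and the auxiliary points can go around it. The slow-mixing examples for tempering in [4, 27] use ladders along a temperature axis, and changing the family of distributions can remove the obstruction [4, 23]. Lower bounds for adaptive samplers appear in [24], and Wang–Landau exit times are computed for a three-state example in [7]. The hardness results of [1] treat the model as part of the input, so they do not address a fixed low-dimensional model.

In this paper, we prove a lower bound that is uniform over all placements of the points. It concerns the edge–triangle model of Strauss [25], a submodel of the one fitted to the molecule network in [15]. We assume local moves and a start near equilibrium. For suitable data and a broad class of priors, the pool then needs $e^{\Omega(n^2)}$ iterations, both with fixed weights and with the adaptation settings $m=50$, $t_0=20{,}000$ of [15]. The single point $\theta=0$ succeeds in $e^{O(n^2)}$ iterations, so no placement improves the order of the exponent. To our knowledge, this is the first lower bound for tempering in an ERGM that allows the points to range over the whole parameter space.

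The proof uses a band of networks that is unlikely under every parameter and that disconnects the state space. Related features of the model are known. Chatterjee and Diaconis [6] found its bipartite behavior, and Yin, Rinaldo and Fadnavis [28] showed that it jumps between Turán graphs as the parameters diverge. Radin and Sadun [21] showed that many edge and triangle densities arise from no parameter value. We need an excluded set that completely encloses a phase, and we obtain one by direct counting at finite $n$. A second ingredient is a bottleneck inequality that remains valid while the weights are being adapted.

Section 2 constructs the band. Section 3 describes the algorithm and states the lower bound. Section 4 gives the contrasting upper bound for degree statistics, Section 5 gives examples, and Section 6 discusses the limits of the results. The main proofs are in the appendices.

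## 2. EXPONENTIAL RANDOM GRAPH MODELS AND A BAND OF UNLIKELY NETWORKS

**Degree models.** Let $S_1(z)$ be the edge count. A *degree model* contains $S_1$ and finitely many other statistics of the form $\sum_v g(\deg v)$. Star counts and the geometrically weighted degree have this form.

**The edge–triangle model.** This model has $S=(S_1,T)$, where $T$ counts triangles, and $\theta\in\mathbb R^2$. It is convenient to work with non-neighbors. For a network $z$, put

$$U(v)=\{u:z_{uv}=0\},\qquad d_v=|U(v)|,\qquad D=\frac1n\sum_vd_v=n-\frac{2S_1}{n},\qquad K=\frac nD.$$

Note that $v\in U(v)$. Let $P$ count the ordered triples $(u,v,w)$ with $u,w\in U(v)$ and $z_{uw}=1$. Expanding the trace of $z^3$ gives $6T=n^3-3n^2D+2\sum_vd_v^2+P$, which is a form of Goodman's identity [10]. Thus

$$X:=6T-n(n-D)(n-2D)=2\sum_v(d_v-D)^2+P.\tag{2}$$

The quantities $D$, $K$ and $X$ depend on $z$ only through $S(z)$. The Turán graph $\mathcal T_j$ is the complete $j$-partite graph with parts as equal as possible. It has $P=0$, and every $d_v$ is within $1$ of $n/j$.

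Throughout, $\varepsilon=1/400$ and $\eta=\varepsilon^3/80$. Lemma 2.1 says that networks with small $X$ are rigid and few.

**Lemma 2.1.** *Suppose that $z$ satisfies $X\le\varepsilon^3D^3/2$. Then (i) $K$ is within $5\varepsilon$ of an integer, and (ii) the number of networks $z'$ with $S(z')=S(z)$ is at most*

$$\exp\{0.52\,(X/D)\log K+4D^2+n\log(9K)\}.$$

**The band and the islands.** For an integer $k$, put $x(z)=k^3X/n^3$ and define

$$\mathcal B=\{k/2\le K\le2k,\ \eta\le x\le5\eta\},\qquad \mathcal I_j=\{|K-j|\le1/4,\ x<\eta\},$$

where $j$ runs over the integers in $[k/2+1,\,2k-1]$. We call $\mathcal B$ the band and the sets $\mathcal I_j$ islands. Since $X/D^3=x(K/k)^3$, Lemma 2.1 applies whenever $K\le2k$ and $x\le5\eta$. On the band we also have $X\ge\eta D^3/8$.

**Lemma 2.2.** *If $k$ is sufficiently large, $n\ge k^3$ and $z\in\mathcal B$, then for every $\theta\in\mathbb R^2$,*

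$$\log\kappa(\theta)\ge\theta\cdot S(z)+0.55\,(X/D)\log K.$$

The gap between $0.52$ and $0.55$ makes the band unlikely under all parameters at once.

**Lemma 2.3.** *There is an integer $k_0>1/\eta$ such that the following hold for $k\ge k_0$, $n\ge k^3$ and $c=\eta/(12k^3)$.*

*(i) $\sup_{\theta\in\mathbb R^2}f(\mathcal B|\theta)\le e^{-n^2/k^2}$.*

*(ii) Suppose that a sequence of networks avoids $\mathcal B$, and that consecutive members differ in at most $cn^2$ dyads. Then the sequence either lies in one island or meets no island.*

These lemmas are proved in Appendix A. In the rest of the main text we fix $k=k_0$, so that $c$ is an absolute constant.

## 3. ADAPTIVE EXCHANGE ALGORITHM

Section 3.1 recalls the auxiliary chain, Section 3.2 identifies the distribution sampled by the target chain, and Section 3.3 gives the lower bound.

### 3.1 The auxiliary chain

The auxiliary chain is a stochastic approximation Monte Carlo (SAMC) sampler [18]. Its state consists of an index $J_t$, a network $z_t$ and positive weights $w_t=(w_t^{(1)},\dots,w_t^{(m)})$. Define the probability distribution

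$$\mu_w(i,z)\propto\psi(z|\theta^{(i)})/w^{(i)}.$$

Given gains $a_t\ge0$ and a probability vector $(p_1,\dots,p_m)$, an iteration has two steps.

1. (Sampling) With equal probabilities, do one of the following.
   (a) Update the index by a Metropolis–Hastings step for $\mu_{w_t}$, using a fixed proposal matrix.
   (b) Update the network by $s$ elementary moves, each a Markov kernel preserving $f(\cdot|\theta^{(J_t)})$.
2. (Weight updating) For every $i$, set $\log w_{t+1}^{(i)}=\log w_t^{(i)}+a_{t+1}\{I(J_{t+1}=i)-p_i\}$.

Write $A_N=a_1+\dots+a_N$ for the total gain. The gains in [15] are

$$a_t=t_0/\max(t_0,t).\tag{3}$$

The choice $a_t\equiv0$ gives simulated tempering with fixed weights. This includes the limiting weights that SAMC tries to learn.

### 3.2 The target chain

A *pool weighting* is a nonzero function $\omega\ge0$ supported on the networks visited in the first $N$ iterations. Put $\hat\kappa(\theta)=\sum_z\omega(z)\psi(z|\theta)$. The target chain proposes $\theta'\sim q(\cdot|\theta)$, draws $z$ with probability $\omega(z)\psi(z|\theta')/\hat\kappa(\theta')$, and accepts with probability

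$$\min\left\{1,\frac{\pi(\theta')\psi(y|\theta')q(\theta|\theta')\psi(z|\theta)}{\pi(\theta)\psi(y|\theta)q(\theta'|\theta)\psi(z|\theta')}\right\}.$$

The resampling rule of [15] corresponds to $\omega(z)=\sum_{t:z_t=z}w_t^{(J_t)}/\psi(z|\theta^{(J_t)})$. Allowing arbitrary $\omega$ also covers burn-in, thinning and any reweighting of the pool. We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

**Lemma 3.1.** *Given the pool and its weighting, the target chain is reversible with respect to*

$$\hat\pi_\omega(\theta|y)\propto\pi(\theta)\psi(y|\theta)/\hat\kappa(\theta).$$

*If a constant multiple of $\hat\kappa/\kappa$ lies in $[1-a,1+a]$ for all $\theta$, where $a<1$, then $\|\hat\pi_\omega(\cdot|y)-\pi(\cdot|y)\|\le2a$.*

Thus $\hat\pi_\omega$ is the distribution that the target chain aims at when it uses the realized pool.

### 3.3 A lower bound for the adaptive exchange algorithm

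When the weights adapt, $(J_t,z_t)$ is not a Markov chain, and the usual conductance bound does not apply. Lemma 3.2 replaces that bound and holds for any ERGM.

**Lemma 3.2.** *Suppose that $w_0$ is fixed and the law of $(J_0,z_0)$ is at most $M\mu_{w_0}$. Let $B\subset\mathcal X$ and $0<\delta\le1$. The probability of visiting $B$ in the first $N$ iterations, counting every elementary move, is at most*

$$N\delta+3M(Ns+1)\,e^{2A_N}(1+A_N/\delta)^m\max_if(B|\theta^{(i)}).$$

For the edge–triangle model, introduce the coordinates

$$\sigma_1(z)=k/K-1,\qquad\sigma_2(z)=x(z)+2k\sigma_1(z)^2.$$

By (2), the terms in $D^2$ cancel in $\sigma_2$. Hence $\sigma=(\sigma_1,\sigma_2)$ is an invertible affine function of $(S_1/n^2,T/n^3)$, with coefficients depending only on $k$. Our observed networks are the members of

$$\mathcal Y_n=\{y:\ |K(y)-k|\le1/4,\ \ 3\eta\le\sigma_2(y)\le4\eta\}.$$

Section 5.1 constructs one for every large $n$. We use the following conditions, where $R$ is a constant.

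- $(A_1)$ Each elementary move changes at most $cn^2$ dyads, and $s\le e^{cn^2}$.
- $(A_2)$ The law of $(J_0,z_0)$ is at most $e^{cn^2}\mu_{w_0}$.
- $(A_3)$ The prior has all exponential moments, and its density is at least $e^{-n}$ on $[-R,R]\times[-R/n,R/n]$.

For large $n$, the Gibbs and tie-no-tie samplers satisfy $(A_1)$, as do moves that rewire an entire node. Every fixed nondegenerate Gaussian prior satisfies $(A_3)$, and so does the uniform prior on a sufficiently large square. Condition $(A_2)$ holds after a perfect burn-in. For $m\le e^{cn^2}$, it also holds if the chain is given the true constants $w_0^{(i)}=\kappa(\theta^{(i)})$ and an exact draw at any one point.

**Theorem 3.1.** *There are absolute constants $R$ and $n_0$ with the following property. Consider the edge–triangle model with $n\ge n_0$. Choose any points $\theta^{(1)},\dots,\theta^{(m)}\in\mathbb R^2$, any initial weights and any index proposal. Assume $(A_1)$, $(A_2)$ and*

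$$N\le e^{cn^2},\qquad 2A_N+m\log(1+nNA_N)\le cn^2.\tag{4}$$

*Then, with probability at least $1-2/n$,*

$$\|\hat\pi_\omega(\cdot|y)-\pi(\cdot|y)\|\ge1-e^{-cn^2}$$

*simultaneously for all pool weightings $\omega$, all $y\in\mathcal Y_n$ and all priors satisfying $(A_3)$. Condition (4) holds in each of these cases:*

*(a) the weights are fixed, $m$ is arbitrary, and $N\le e^{cn^2}$;*

*(b) the gains are given by (3), $t_0+m\le cn^2/(4\log n)$, and $N\le\exp\{cn^2/(4(t_0+m))\}$.*

The proofs are in Appendix B. We make three remarks.

- The points may depend on $n$, the data and the exact posterior. They need not be bounded or lie near the posterior.
- In case (b), the bound is $e^{\Omega(n^2)}$ for fixed $t_0$ and $m$. It is superpolynomial whenever $t_0+m=o(n^2/\log n)$.
- The order $n^2$ is optimal. Take $m=1$, $\theta^{(1)}=0$, a uniform start and full Gibbs sweeps. The chain has spectral gap $1/2$. By Chebyshev's inequality, all visit frequencies are within a factor $1\pm1/n$ of $1/|\mathcal X|$, except with probability at most $4n^2|\mathcal X|^2/N$. For $N\ge e^{n^2}$ this probability tends to zero, and Lemma 3.1 bounds the error by $2/n$.

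## 4. AUXILIARY PARAMETER POINTS FOR DEGREE MODELS

Model degeneracy alone does not force the conclusion of Theorem 3.1. Degree models can be degenerate, yet one placement reduces the exponent to nearly linear order for all of them.

Take $m=n-1$, and let $\theta^{(i)}$ give the Bernoulli graph with edge probability $i/n$. Fix the weights at the known values $\kappa(\theta^{(i)})$, propose indices uniformly, and use one full Gibbs sweep in step 1(b). Start from $\mu_w$, which can be sampled exactly. Use the mixture weighting [8, 26]

$$\omega(z)=\frac{\#\{1\le t\le N:z_t=z\}}{N\bar f(z)},\qquad\bar f(z)=\frac1m\sum_if(z|\theta^{(i)}).\tag{5}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every degree model and all sufficiently large even $n$. With the above design and $N\ge\exp(Cn\log^2n)$, with probability at least $1-2/n$,*

$$\sup_\theta|\hat\kappa(\theta)/\kappa(\theta)-1|\le2/n.$$

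*On this event, $\|\hat\pi_\omega(\cdot|y)-\pi(\cdot|y)\|\le4/n$ for every network $y$ and every proper prior.*

The proof is in Appendix C. The design is not meant as a practical method. It belongs to the class covered by Theorem 3.1(a), so it shows that the lower bound depends on which statistics the model contains.

## 5. EXAMPLES

### 5.1 A thinned Turán network

Start from $\mathcal T_k$, which has $\sigma_2=o(1)$ and $K=k+o(1)$. Delete edges in any order until $\sigma_2\ge3\eta$ for the first time, and call the result $y$. This time exists because the empty network has $\sigma_2=2k(k-1)^2$.

Each deletion changes $\sigma$ by $O(n^{-2})$, so $\sigma_2\le4\eta$ throughout when $n$ is large. It follows that $x\le4\eta$ and $|\sigma_1|\le0.1$ throughout. By Lemma 2.1(i), $K$ stays within $5\varepsilon$ of an integer. Its increments are $o(1)$, so that integer is always $k$. Hence $y\in\mathcal Y_n$.

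### 5.2 The Florentine model

The edge and two-star model fitted to the Florentine business network in [15] is a degree model. Theorem 4.1 applies to it for large even $n$, uniformly over its degeneracy and non-degeneracy regions.

### 5.3 Auxiliary distributions outside the model

Lemma 2.3(i) fails if the two-star count $S_2$ is added to the auxiliary family. By (2), $P$ is an affine function of $(S_1,S_2,T)$. As $b\to\infty$, the law proportional to $e^{-bP}$ tends to the uniform law on complete multipartite graphs, of which there are at most $n^n$. Such graphs connect $\mathcal T_k$ to the complete graph by moves of one node at a time. By Lemma 2.3(ii), one of them lies in $\mathcal B$ when $n$ is large. The band therefore has probability at least $n^{-n}/2$ for large $b$.

## 6. DISCUSSION

For the edge–triangle model, under the conditions of Theorem 3.1, no selection of auxiliary points and no reweighting of the pool makes AEX efficient. The pool stays on one side of the band, and the observed statistics lie outside its convex hull. Section 5.3 suggests giving the auxiliary chain statistics that the fitted model lacks, although we have not shown that this gives rapid mixing.

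The results have several limits. The constant $k_0$ from our proof is enormous, so they do not call into question the small-network experiments of [15]. They do not cover starts that violate $(A_2)$ or adaptation beyond (4). They concern the distribution targeted with a given pool, and do not show that posterior computation is hard for other algorithms. We leave open whether a superpolynomial bound for all placements holds for the full molecule model or the dolphin model of [15].

## APPENDIX A

*Proof of Lemma 2.1.* We first partition most nodes into nearly independent sets, in the manner of the cleaning arguments of correlation clustering [2].

*Step 1: the classes.* Put $\Delta_v=\sum_{u\in U(v)}|U(u)\triangle U(v)|$, so that $\sum_v\Delta_v=2P$. Call $v$ regular if $|d_v-D|\le\varepsilon D$ and $\Delta_v\le\varepsilon^2D^2$. Let $V$ be the set of regular nodes and $W$ its complement. Since $\sum_v\{(d_v-D)^2+\Delta_v\}\le2X\le\varepsilon^3D^3$, we have $|W|\le\varepsilon D$.

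Call $u$ close to $v$ if $|U(u)\triangle U(v)|\le\varepsilon D$. For regular $v$, all but at most $\varepsilon D$ members of $U(v)$ are close to $v$. For $v,v'\in V$, write $v\sim v'$ if $|U(v)\triangle U(v')|\le2\varepsilon D$. If $|U(v)\cap U(v')|>2\varepsilon D$, some node is close to both, and so $v\sim v'$. Two steps of $\sim$ leave an intersection of size at least $(1-5\varepsilon)D$, so $\sim$ is an equivalence relation. Let $C(v)$ be the class of $v$.

Regular nodes close to $v$ belong to $C(v)$. Therefore

$$|U(v)\setminus C(v)|\le2\varepsilon D,\qquad|U(v)\cap C(v)|\ge(1-3\varepsilon)D.\tag{6}$$

For each $v'\in C(v)$, the set $U(v)\cap U(v')$ contains at least $(1-4\varepsilon)D$ regular nodes. Each regular node lies in at most $(1+\varepsilon)D$ sets $U(v')$. Double counting, followed by (6), gives

$$|C(v)|\le\frac{(1+\varepsilon)^2}{1-4\varepsilon}D\le(1+7\varepsilon)D,\qquad|C(v)\setminus U(v)|\le10\varepsilon D.\tag{7}$$

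*Step 2: the defects.* A wedge consists of an edge and a third node, its center, adjacent to neither end. There are $P/2\le X/2$ wedges. Let $M_1$ count the edges inside classes. By (6) and (7), each such edge forms at least $(1-13\varepsilon)D$ wedges inside its class.

Given a class $C$ and a node $w\notin C$, split $C$ into $C\cap U(w)$ and $C\setminus U(w)$. Let $b=b(w,C)$ be the size of the smaller part. Every nonadjacent pair across this split forms a wedge with $w$, centered in $C$. By (7), there are at least $b(|C|-b-10\varepsilon D)$ such pairs.

Call $(w,C)$ light if $b\le2\varepsilon D$, and heavy otherwise. A light pair yields at least $(1-15\varepsilon)Db$ wedges, and a heavy pair at least $Db/3$. All wedges counted so far are distinct, because the center determines $C$ and the node outside $C$, if any, determines $w$.

If $w$ is regular, then by (6) the pair $(w,C)$ is light and $b=|C\cap U(w)|$. Let $M_2$ count the nonadjacent pairs of regular nodes in different classes. Let $M_3$ be the sum of $b(w,C)$ over light pairs with $w\in W$. We obtain

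$$M_1+2M_2+M_3\le\frac{X}{2(1-15\varepsilon)D}\le0.52\,\frac XD.\tag{8}$$

The number of heavy pairs is at most $(X/2)/(2\varepsilon D^2/3)\le\varepsilon^2D$.

*Step 3: proof of (i).* For $v\in V$, put $c_v=|C(v)|$ and $e_v=|U(v)\triangle C(v)|$. Then $|d_v-c_v|\le e_v\le12\varepsilon D$. The Cauchy–Schwarz inequality gives $\sum_W|d_w-D|\le(|W|X/2)^{1/2}\le\varepsilon^2D^2$. Hence, by (8),

$$\sum_Ve_v\le2M_1+2M_2+\sum_Wd_w\le2\varepsilon D^2.$$

Since $d_v-D$ sums to zero over all nodes, it follows that

$$\Big|\sum_V(D-c_v)\Big|\le3\varepsilon D^2,\qquad\sum_V(D-c_v)^2\le X+2\sum_Ve_v^2\le49\varepsilon^2D^3.$$

If there are $j$ classes, then

$$jD-|V|=\sum_V\Big(\frac D{c_v}-1\Big)=\sum_V\frac{D-c_v}{D}+\sum_V\frac{(D-c_v)^2}{Dc_v}.$$

As $c_v\ge D/2$, the right side has absolute value at most $(3\varepsilon+98\varepsilon^2)D\le4\varepsilon D$. Thus $|jD-n|\le5\varepsilon D$.

*Step 4: proof of (ii).* Steps 1 and 2 apply to every network with the given statistics, and give at most $2K$ classes. Encode such a network in four stages.

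1. Specify $W$ and the classes, in at most $(3K)^n$ ways.
2. Mark each pair $(w,C)$ with $w\in W$ as heavy, light and mostly adjacent, or light and mostly nonadjacent. There are at most $2\varepsilon n$ pairs, hence at most $3^n$ markings.
3. Record the dyads inside $W$ and those of heavy pairs. There are at most $3\varepsilon^2D^2$ of them, hence at most $e^{D^2}$ choices.
4. List the exceptional dyads counted by $M_1$, $M_2$ and $M_3$. They are subsets of known sets of sizes at most $KD^2$, $K^2D^2$ and $KD^2$.

Give a list the weight $K^{-(M_1+2M_2+M_3)}$. All lists together have weight at most

$$(1+K^{-1})^{2KD^2}(1+K^{-2})^{K^2D^2}\le e^{3D^2}.$$

So at most $K^{0.52X/D}e^{3D^2}$ lists satisfy (8). Multiplying the four bounds proves (ii). □

*Proof of Lemma 2.2.* By Jensen's inequality, every distribution $\nu$ on $\mathcal X$ satisfies

$$\log\kappa(\theta)\ge\theta\cdot E_\nu S+\mathrm{Ent}(\nu),$$

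where Ent is Shannon entropy. It suffices to find $\nu$ with $E_\nu S=S(z)$ and $\mathrm{Ent}(\nu)\ge0.55(X/D)\log K$.

Symbols without an argument refer to $z$, and $o(1)$ refers to $k\to\infty$, uniformly in $n$ and $z$. Note that $D/K=n/K^2\ge k/4$. Define

$$Q(z')=X(z')+2n\{D(z')-D\}^2=2\sum_v\{d_v(z')-D\}^2+P(z').$$

By (2), $(D(z'),Q(z'))$ is an invertible affine function of $S(z')$. We must therefore give it the mean $(D,X)$.

Let $\nu_*$ be the Bernoulli graph in which each dyad is absent with probability $0.8/K$. Each $d_v(z')$ has mean $(0.8+o(1))D$ and variance at most $D$, while $P(z')$ has mean $(0.64+o(1))nD^2$. Thus

$$E_{\nu_*}Q=(0.72+o(1))nD^2,\qquad\mathrm{Ent}(\nu_*)\ge(0.4-o(1))nD\log K.$$

Take the Turán graphs with $\lfloor K\rfloor-2$ and $\lceil K\rceil+1$ parts. The first has $D(z')\ge D+D/K$, and the second has $D(z')\le D$. In both, $|d_v(z')-D|\le(3+o(1))D/K$, so $0\le Q\le20D^3/K$.

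For $0\le\lambda\le1/K$, give weight $\lambda$ to $\nu_*$, and divide the remaining weight between these two graphs so that $D(z')$ has mean $D$. This is possible because the required mean on the Turán part is $D+\lambda(0.2+o(1))D/(1-\lambda)$, which lies in $[D,D+D/K]$. The resulting mixture $\nu_\lambda$ is continuous in $\lambda$, and

$$0\le E_{\nu_\lambda}Q-\lambda E_{\nu_*}Q\le20D^3/K.$$

Recall that $\eta D^3/8\le X\le\varepsilon^3D^3/2$. For large $k$, the mean of $Q$ is below $X$ at $\lambda=0$ and above $X$ at $\lambda=1/K$. It therefore equals $X$ for some $\lambda=(1+o(1))X/(0.72nD^2)$. By concavity of entropy,

$$\mathrm{Ent}(\nu_\lambda)\ge\lambda\,\mathrm{Ent}(\nu_*)\ge(5/9-o(1))(X/D)\log K.$$

Since $5/9>0.55$, the lemma follows. □

*Proof of Lemma 2.3.* (i) By Lemmas 2.1 and 2.2, each value of $S$ on the band has probability at most

$$\exp\{-0.03(X/D)\log K+4D^2+n\log(9K)\}$$

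under every $\theta$. Choose $k_0$ so large that $0.03(\eta/8)\log(k_0/2)\ge12$. Since $D\ge n/(2k)$, the bound is then at most $\exp\{-2n^2/k^2+n\log(18k)\}$. There are at most $n^5$ values of $S$. Also $n^2/k^2\ge n^{4/3}\ge n\log(18k)+5\log n$ when $k_0$ is large. Summing proves (i).

(ii) Changing one dyad changes $D$ by $2/n$. By the definition in (2), it changes $X$ by at most $12n$. Let $z\in\mathcal I_j$, and let $z'$ differ from $z$ in at most $cn^2$ dyads. Then $x(z')<2\eta$ and $|1/K(z')-1/K(z)|\le2c$. Hence $K(z')\le4k$ and $|K(z')-K(z)|\le16ck^2\le1/4$.

Thus $K(z')$ lies in $[k/2,2k]$ and within $1/2$ of $j$. By Lemma 2.1(i), it is within $5\varepsilon$ of $j$. So $z'\in\mathcal I_j\cup\mathcal B$. Applying this forward and backward along the sequence proves (ii). □

## APPENDIX B

*Proof of Lemma 3.1.* Under $\hat\pi_\omega$, the flow of accepted moves from $\theta$ to $\theta'$ that use $z$ is proportional to

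$$\frac{\omega(z)}{\hat\kappa(\theta)\hat\kappa(\theta')}\min\big\{\pi(\theta)\psi(y|\theta)q(\theta'|\theta)\psi(z|\theta'),\ \pi(\theta')\psi(y|\theta')q(\theta|\theta')\psi(z|\theta)\big\}.$$

This is symmetric in $\theta$ and $\theta'$, as in [20]. For the second claim, the ratio of $\hat\pi_\omega$ to the posterior is at least $(1-a)/(1+a)\ge1-2a$ everywhere. □

*Proof of Lemma 3.2.* We randomize the initial weights slightly and then follow the joint density of state and weights. The bookkeeping resembles that of nonequilibrium work relations [14].

Write $\ell_t=\log w_t$. Run a second chain from the same $(J_0,z_0)$ with log-weights $\ell_0+\xi$, where $\xi$ is independent and uniform on $[0,\delta]^m$. While the two chains agree, their log-weights differ by exactly $\xi$, so their index acceptance probabilities differ by at most $\delta$. They can thus be coupled to agree for $N$ iterations, except with probability at most $N\delta$. It remains to study the second chain.

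Put $\varphi(i,z,\ell)=\psi(z|\theta^{(i)})e^{-\ell^{(i)}}/Z$, where the constant $Z$ is chosen so that $\varphi(\cdot,\cdot,\ell_0)=\mu_{w_0}$. Take densities with respect to counting measure in $(i,z)$ and Lebesgue measure in $\ell\in\mathbb R^m$. The initial density is at most $Me^\delta\delta^{-m}\varphi$.

An index update or an elementary move leaves $\ell$ fixed and preserves $\varphi(\cdot,\cdot,\ell)$. It therefore preserves any upper bound that is a constant multiple of $\varphi$. For fixed $(i,z)$, a weight update with gain $a$ is a translation of $\ell$ that increases $\ell^{(i)}$ by $a(1-p_i)$. It therefore multiplies the constant by at most $e^a$. At every stage of the first $N$ iterations, the density is thus at most $Me^{\delta+A_N}\delta^{-m}\varphi$.

Throughout the run,

$$-p_iA_N\le\ell^{(i)}-\ell_0^{(i)}\le(1-p_i)A_N+\delta,\qquad i=1,\dots,m.$$

This box has volume $(A_N+\delta)^m$, and on it $\varphi\le e^{A_N}\mu_{w_0}$. Integrating over the box, the probability of being in $B$ at a given stage is at most

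$$3Me^{2A_N}(1+A_N/\delta)^m\,\mu_{w_0}(z\in B).$$

The last factor is an average of the numbers $f(B|\theta^{(i)})$. A union bound over the initial network and the $Ns$ possible elementary moves completes the proof. □

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $B=\mathcal B$ and $\delta=1/(nN)$. By Lemma 2.3(i) and (4), the chain visits the band with probability at most

$$1/n+6e^{4cn^2-n^2/k^2}\le2/n.$$

Assume from now on that it avoids the band, and fix $y\in\mathcal Y_n$. Note that $|K-k|\le1/4$ implies $|\sigma_1|\le\gamma$, where $\gamma=1/(3k)<\eta$.

*Step 1: the data are separated from the pool.* We claim that there is a unit vector $e$ such that

$$e\cdot\{\sigma(y)-\sigma(z)\}\ge\gamma\quad\text{for every visited network }z.\tag{9}$$

By Lemma 2.3(ii), there are three cases.

- The pool lies in $\mathcal I_k$. Then $\sigma_2(z)\le\eta+2k\gamma^2\le2\eta$, and we take $e=(0,1)$.
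- The pool lies in $\mathcal I_j$ with $j\ne k$. Then $\sigma_1(z)$ has constant sign and $|\sigma_1(z)|\ge3/(4k+3)\ge2\gamma$. One of $e=(\pm1,0)$ works.
- The pool meets no island. A network with $\sigma_2<5\eta$ has $x<5\eta$ and $|\sigma_1|\le0.1$, so by Lemma 2.1(i) it lies in the band or in an island. Hence $\sigma_2(z)\ge5\eta$ on the pool, and we take $e=(0,-1)$.

*Step 2: the posterior is concentrated on a bounded set.* Up to a term not involving $z$, we can write $\theta\cdot S(z)=n^2\beta\cdot\sigma(z)$. Here $\beta$ is an invertible linear function of $(\theta_1,n\theta_2)$, with coefficients depending only on $k$.

As $n\to\infty$, the values of $\sigma$ at the complete graph, $\mathcal T_{k+1}$ and $\mathcal T_{k-1}$ converge to three points of the parabola $\sigma_2=2k\sigma_1^2$. Their first coordinates are $-1$, $-1/(k+1)$ and $1/(k-1)$. At abscissa $u$ with $|u|\le\gamma$, the lines through the two lower sides of this triangle have heights

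$$-\frac{2k\{1+(k+2)u\}}{k+1}<0\qquad\text{and}\qquad\frac{2k(1+2u)}{k^2-1}\le\frac3k<3\eta.$$

The upper side has height $2k\{1-(k-2)u\}/(k-1)>1$. The rectangle $[-\gamma,\gamma]\times[3\eta,4\eta]$ thus lies in the interior of the triangle.

Consequently there is a constant $\rho>0$ such that, for large $n$, the convex hull of $\sigma(\mathcal X)$ contains the disc of radius $\rho$ about $\sigma(y)$. This gives

$$f(y|\theta)=\Big[\sum_ze^{n^2\beta\cdot\{\sigma(z)-\sigma(y)\}}\Big]^{-1}\le e^{-\rho n^2|\beta|}.$$

Let $G=\{|\beta|\le2/\rho\}$. Choose $R$ so that the rectangle in $(A_3)$ contains $\{|\beta|\le2/\rho+2\}$. For large $n$, every $\beta$-disc of radius $n^{-2}$ in the latter set has prior mass at least $e^{-2n}$. Since $\sigma$ is bounded, the likelihood on $\{|\beta|\le n^{-2}\}$ is at least a constant times $2^{-n^2/2}$. The marginal likelihood is therefore at least $e^{-n^2}$, and

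$$\pi(G^c|y)\le e^{-2n^2}/e^{-n^2}=e^{-n^2}.\tag{10}$$

*Step 3: the pool drives the target chain out of that set.* This step quantifies the convex hull obstruction familiar from Monte Carlo maximum likelihood [9, 11, 13]. Put

$$L(\beta)=\frac{\psi(y|\theta)}{\hat\kappa(\theta)}=\Big[\sum_z\omega(z)e^{n^2\beta\cdot\{\sigma(z)-\sigma(y)\}}\Big]^{-1}.$$

By $(A_3)$, $L$ is integrable under the prior. By (9), $L(\beta+e)\ge e^{\gamma n^2}L(\beta)$. Moreover, $\log L$ is Lipschitz with constant $O(n^2)$, uniformly in $\omega$.

Let $\beta_*$ maximize $L$ on $G$. On the disc of radius $n^{-2}$ about $\beta_*+e$, we have $L\ge e^{\gamma n^2-O(1)}L(\beta_*)$. The prior integral of $L$ over $G$ is at most $L(\beta_*)$. Therefore

$$\hat\pi_\omega(G|y)\le e^{-\gamma n^2+2n+O(1)}.$$

Since $c<\gamma$, this and (10) give the total variation bound for large $n$.

*Step 4: the two special cases.* In case (a), $A_N=0$. In case (b), put $N_*=\exp\{cn^2/(4(t_0+m))\}$, so that $n\le N_*\le e^{cn^2}$. For $N\le N_*$, we have $A_N\le N$ and $A_N\le t_0(1+\log N)\le2t_0\log N_*$. Hence

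$$2A_N+m\log(1+nNA_N)\le4(t_0+m)\log N_*=cn^2.\qquad\square$$

## APPENDIX C

*Proof of Theorem 4.1.* All implied constants are absolute. Let $H$ be the binary entropy, and let $\mathrm{KL}(\alpha,\alpha')$ be the Kullback–Leibler divergence between Bernoulli laws. Write

$$h(\alpha,\alpha')=1-\sqrt{\alpha\alpha'}-\sqrt{(1-\alpha)(1-\alpha')}$$

for their squared Hellinger distance.

We use the enumeration of regular graphs completed by Liebenau and Wormald [19]. Uniformly for $1\le r\le n-2$ with $rn$ even, the number of $r$-regular graphs is

$$(\sqrt2e^{1/4}+o(1))\binom{n-1}{r}^ne^{-\binom n2H(\alpha)},\qquad\alpha=\frac r{n-1}.$$

Since $\binom{n-1}r\ge e^{(n-1)H(\alpha)}/n$, this number is at least $n^{-n}e^{\binom n2H(\alpha)}$ for large even $n$. That bound also holds for $r=0$ and $r=n-1$.

*Step 1: the mixture covers all relevant degree sequences.* For a graphical degree sequence $\mathbf r=(r_v)$, let $\Gamma$ be the number of its realizations. Put $\alpha_v=r_v/(n-1)$, let $\bar\alpha$ be the mean of the $\alpha_v$, and set $\Lambda=\frac{n-1}2\sum_vH(\alpha_v)$. Call $\mathbf r$ relevant if $f(\mathbf r|\theta)\ge n^{-3n}$ for some $\theta$. We show that then

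$$\bar f(\mathbf r)\ge e^{-O(n\log^2n)}.\tag{11}$$

Write $\theta\cdot S(z)=\sum_vg(\deg v)$. Restricting the sum in (1) to $r_v$-regular graphs gives $\kappa(\theta)\ge n^{-n}\exp\{ng(r_v)+\binom n2H(\alpha_v)\}$. Taking the geometric mean over $v$ yields $f(\mathbf r|\theta)\le n^n\Gamma e^{-\Lambda}$. So a relevant sequence has $\Gamma e^{-\Lambda}\ge n^{-4n}$.

Every realization $z$ of $\mathbf r$ satisfies

$$e^{-\Lambda}=\prod_{u<v}(\alpha_u\alpha_v)^{z_{uv}/2}\{(1-\alpha_u)(1-\alpha_v)\}^{(1-z_{uv})/2}.$$

Summing the right side over all $z\in\mathcal X$ gives $\Gamma e^{-\Lambda}\le\prod_{u<v}\{1-h(\alpha_u,\alpha_v)\}$. Thus $\sum_{u<v}h(\alpha_u,\alpha_v)\le4n\log n$. By convexity of $h$, we get $\sum_vh(\alpha_v,\bar\alpha)\le8\log n$.

If $0<\bar\alpha<1$, the ratios $\alpha_v/\bar\alpha$ and $(1-\alpha_v)/(1-\bar\alpha)$ are at most $n$. For $0\le t\le n$, we have $t\log t-t+1\le O(\log n)(\sqrt t-1)^2$. Hence

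$$nH(\bar\alpha)-\sum_vH(\alpha_v)=\sum_v\mathrm{KL}(\alpha_v,\bar\alpha)=O(\log^2n).$$

The left side vanishes if $\bar\alpha\in\{0,1\}$. In all cases, $\log\Gamma\ge\binom n2H(\bar\alpha)-O(n\log^2n)$.

Choose $1\le i\le n-1$ with $|\bar\alpha-i/n|\le1/n$. The chi-square bound gives $\mathrm{KL}(\bar\alpha,i/n)\le1/(n-1)$. Now (11) follows from

$$f(\mathbf r|\theta^{(i)})=\Gamma\exp\Big[-\binom n2\{H(\bar\alpha)+\mathrm{KL}(\bar\alpha,i/n)\}\Big].$$

*Step 2: the spectral gap is at least $e^{-2n}$.* Write $f_i=f(\cdot|\theta^{(i)})$. A Gibbs sweep draws exactly from $f_i$, so the chain is reversible. Since $h(i/n,(i+1)/n)\le1/n$, the Cauchy–Schwarz inequality gives

$$o_i:=\sum_z\min(f_i,f_{i+1})\ge\tfrac12\Big(\sum_z\sqrt{f_if_{i+1}}\Big)^2\ge\tfrac12(1-1/n)^{n(n-1)}\ge\tfrac12e^{-n}.$$

For a function $F(i,z)$, let $F_i$ and $V_i$ be the mean and variance of $F(i,\cdot)$ under $f_i$. Put $E_i=\sum_z\min(f_i,f_{i+1})\{F(i,z)-F(i+1,z)\}^2$. The Dirichlet form of $F$ satisfies

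$$\mathcal E\ge\frac1{2m}\sum_iV_i+\frac1{2m^2}\sum_iE_i.$$

Split $F_i-F_{i+1}$ into three differences through $F(i,z)$ and $F(i+1,z)$, and sum against $\min(f_i,f_{i+1})$. This gives

$$o_i(F_i-F_{i+1})^2\le3(V_i+E_i+V_{i+1})\le6m^2\mathcal E.$$

It follows that $\mathrm{Var}(F)\le(2+12m^4e^n)\mathcal E\le e^{2n}\mathcal E$ for large $n$.

*Step 3: uniform accuracy.* Let $\zeta_{\mathbf r}$ be the visit frequency of $\mathbf r$ divided by $\bar f(\mathbf r)$. Both $\bar f(z)$ and $\psi(z|\theta)$ depend only on the degree sequence, so (5) gives

$$\hat\kappa(\theta)/\kappa(\theta)=\sum_{\mathbf r}f(\mathbf r|\theta)\,\zeta_{\mathbf r}.$$

By stationarity and Step 2, $E\zeta_{\mathbf r}=1$ and $\mathrm{Var}(\zeta_{\mathbf r})\le2e^{2n}/\{N\bar f(\mathbf r)\}$. There are at most $n^n$ degree sequences. If $C$ is large, (11) and Chebyshev's inequality show that, with probability at least $1-1/n$, every relevant sequence has $|\zeta_{\mathbf r}-1|\le1/n$.

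By Markov's inequality, $\sum_{\mathbf r}|\zeta_{\mathbf r}-1|\le2n^{n+1}$ with probability at least $1-1/n$. On both events, for every $\theta$,

$$|\hat\kappa(\theta)/\kappa(\theta)-1|\le1/n+2n^{n+1}n^{-3n}\le2/n.$$

Lemma 3.1 gives the last assertion. □
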